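\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hil}{\mathcal{H}}
\newcommand{\clx}{\mathcal{X}}
\newcommand{\cls}{\mathcal{S}}
\newcommand{\lk}{\mathcal{L}}
\newcommand{\ot}{\otimes}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\id}{\mathrm{id}}
\newcommand{\re}[2]{D(#1\Vert#2)}
\newcommand{\rp}[2]{D_{+}(#1\Vert#2)}
\newcommand{\nm}[1]{\Vert#1\Vert}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\begin{document}
\title{Randomness extraction via a splitting of the quantum information spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study randomness extraction against finite-dimensional quantum side
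information, with leakage measured by the relative entropy. One explicit
quantity is shown to bound the leakage from above for every two-universal
family and from below for every hash function. The error in both bounds is
dimension-free, and is governed by the probability that the information
spectrum lies near the key length. For $n$ independent copies of a source with
positive conditional entropy variance, and for leakage between
$\exp(-n^{1/31})$ and $1$, it follows that two-universal hashing attains the
optimal key length (the logarithm of the key alphabet size) up to $o(1)$. In the
same regime we give this length in closed form up to $O(1)$. Its expansion has
two terms which are absent for classical side information.
\end{abstract}

\begin{IEEEkeywords}
Randomness extraction; Quantum information spectrum; Extractable key length
\end{IEEEkeywords}

\section{Introduction}
Let a classical source $X$ be correlated with a quantum system $B$ through a
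state $\rho_{XB}=\sum_x|x\ra\la x|\ot A_x$. Randomness extraction turns $X$ into
a key $S=G(X)\in\cls$, where the function $G$ is public and is drawn
independently of the source. This is the privacy amplification step of key
distribution~\cite{bbcm,rk}. We measure the quality of the key by the
\emph{leakage}
\[
D(S|BG)=\re{\rho_{SBG}}{\pi_S\ot\rho_{BG}},
\]
where $\pi_S$ is the maximally mixed state, and we call $\ln|\cls|$ the key
length. All logarithms are natural.

Watanabe~\cite[Theorem 3]{wat} proved that two-universal hashing~\cite{cw}
achieves
\begin{equation}\label{old}
D(S|BG)\le\ep\ln(d|\cls|/\ep)+|\cls|e^{-R_\ep(X|B)}+\ep+\sqrt\ep
\end{equation}
for $0<\ep\le1/2$, where $d$ is the rank of $\rho_B$ and $R_\ep$ is his
information spectrum collision entropy. The sharpest bounds known to us for this
criterion start from Hayashi's estimate~\cite{hay}
\begin{equation}\label{jensen}
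D(S|BG)\le\sum_x\tr A_x\big(\ln(|\cls|A_x+\rho_B)-\ln\rho_B\big).
\end{equation}
Cheng, Gao, Hirche, Huang and Liu~\cite{cghhl} deduced from it a dimension-free
R\'enyi bound, whose constant was optimized by Gour~\cite{gour}. Li, Yao and
Hayashi~\cite{lyh} showed that the resulting exponent is optimal above a critical
rate. For classical side information, the second-order behavior of the leakage
was studied by Hayashi and Tan~\cite{ht}. Berta, Cheng and
Tomamichel~\cite{bct} treated, also classically, a class of $f$-divergences
which excludes the present criterion. For quantum side information and the
purified or trace distance, second-order expansions of the key length were
obtained in~\cite{th,sgc,rt}, with remainders of order $\ln n$. Regula and
Cheng~\cite{rc} determined the trace distance up to a constant factor for
strongly $4$-universal families.

This paper makes three contributions, all for finite-dimensional systems.
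(i) We introduce a function $\Phi$ of the key length (Definition~\ref{defphi}).
Every two-universal family leaks at most $\Phi$, and every function leaks at
least $\Phi$, up to a dimension-free error which depends only on the local mass
of the information spectrum (Theorem~\ref{main}). In particular, the terms
$\ep\ln d$ and $\sqrt\ep$ can be removed from (\ref{old}), at the cost of a
constant and a smaller power of the collision term (Corollary~\ref{coll}).
(ii) For $n$ independent copies of a source with conditional entropy variance
$V>0$, and leakage $\exp(-n^{1/31})\le\ep\le1$, two-universal hashing attains
the optimal key length up to $o(1)$ (Theorem~\ref{asym}). No bound obtained by
relaxing (\ref{jensen}) can show this, because (\ref{jensen}) already loses one
nat in the absence of side information.
(iii) In the same regime the optimal key length is
\[
nH-\sqrt{nV}\,t+\frac{\kappa+3(V-F)}{6V}\,t^2+\chi\ln t+O(1),
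\]
where $t$ is an explicit function of $\ep/\sqrt{nV}$ and $H,V,\kappa,F,\chi$ are
single-letter quantities (Theorem~\ref{asym}). Both $V-F$ and $\chi$ vanish for
classical side information.

Several ideas are borrowed. The information spectrum is that of Nussbaum and
Szko\l a~\cite{ns}, and Li~\cite{li} truncated eigenvectors along it. The
separation of heavy and light source symbols is classical, and the conditional
mass of the light symbols is central to~\cite{bct}. Related splittings of an
entanglement entropy appear in the physics of holographic
transitions~\cite{mww,ap}. Our treatment of one cross term is modeled on the
commutator estimates of Rochberg and Weiss~\cite{rw}.

\section{Preliminaries}
All Hilbert spaces are finite-dimensional. We write $\nm{\cdot}_p$ for the
Schatten norms, $\la T,T'\ra=\tr T^\dag T'$, and $T_\pm$ for the positive and
negative parts of a Hermitian operator. Powers and logarithms are taken on the
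support. Until Section~\ref{secasym}, $a\lesssim b$ means $a\le Cb$ with a
universal constant $C$.

Let $\alpha,\beta\ge0$ with $\operatorname{supp}\alpha\subset
\operatorname{supp}\beta$, and put
$\re\alpha\beta=\tr\alpha(\ln\alpha-\ln\beta)$. In terms of eigenvalues
$\alpha_i,\beta_j$ and eigenvectors $e_i,f_j$,
\begin{equation}\label{nsform}
\rp\alpha\beta:=\re\alpha\beta-\tr\alpha+\tr\beta
=\sum_{i,j:\beta_j>0}|\la e_i|f_j\ra|^2\beta_j\,\phi(\alpha_i/\beta_j)\ge0,
\end{equation}
where $\phi(x)=x\ln x-x+1$. From $\ln x\le2(\sqrt x-1)$ we also obtain
\begin{equation}\label{threehalf}
\re\alpha\beta\le2\big(\tr\alpha^{3/2}\beta^{-1/2}-\tr\alpha\big).
\end{equation}
Frenkel's formula~\cite{fr} reads, after a change of variable,
\begin{equation}\label{frenkel}
\re\alpha\beta=\tr(\alpha-\beta)+\int_1^\infty\Big(
\frac{\tr(\alpha-\lambda\beta)_+}{\lambda}
+\frac{\tr(\beta-\lambda\alpha)_+}{\lambda^2}\Big)d\lambda .
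\end{equation}
For a state $\gamma>0$, let $\nm T_\gamma=\nm{\gamma^{-1/4}T\gamma^{-1/4}}_2$.
H\"older's inequality gives
\begin{equation}\label{gnorm}
\nm T_1\le\nm T_\gamma,\qquad
\tr\alpha^{3/2}\gamma^{-1/2}\le\nm\alpha_\gamma\quad(\tr\alpha\le1).
\end{equation}
For any $\alpha,\beta\ge0$, put
$d_2(\alpha,\beta)=\nm{\sqrt\alpha-\sqrt\beta}_2$. The inequalities of
Powers--St\o rmer~\cite{ps} and Araki--Yamagami~\cite{ay} are
\begin{equation}\label{psay}
d_2(\alpha,\beta)^2\le\nm{\alpha-\beta}_1,\qquad
d_2(T^\dag T,T'^\dag T')^2\le2\nm{T-T'}_2^2 .
\end{equation}
We use freely the operator monotonicity of $\sqrt x$ and $\ln x$, and Jensen's
operator inequality $W^\dag(\ln\Omega)W\le\ln(W^\dag\Omega W)$ for $\Omega>0$
and an isometry $W$ (see~\cite{bh}).

\begin{proposition}\label{mult}
Let $T=(T_{ji})$ be a rectangular matrix and let $y_j,y'_i$ be real numbers.
Let $h\ge0$ be monotone on an interval and zero outside it, and put
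$h\circ T=(h(y_j-y'_i)T_{ji})$. Then
$\nm{h\circ T}_p\lesssim(\sup h)\nm T_p$ for $p\in\{4/3,4\}$.
\end{proposition}
\begin{proof}
By Macaev's theorem~\cite{gk}, for $1<p<\infty$ the triangular truncation of
square matrices is bounded in $\nm\cdot_p$ by a constant depending only on $p$.
Suppose that $h$ is the indicator of a half-line with endpoint $c$. Moving $c$
slightly, we may assume that no $y_j-y'_i$ equals $c$. Embed $T$ as an
off-diagonal block of a square matrix, and order the joint basis by the numbers
$y_j$ and $y'_i+c$. Then $h\circ T$ is a triangular truncation. The indicator of
an interval is a difference of two such functions. In general,
$h=\int_0^{\sup h}1_{\{h>c\}}dc$, and each level set is an interval.
\end{proof}

In the next two propositions, $w\ge1$, $\gamma>0$ is a state, and $\alpha\ge0$
has trace at most $1$.

\begin{proposition}\label{hell}
For every $\beta\ge0$,
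\begin{equation}\label{hell1}
\rp\alpha{\beta+e^{-w}\gamma}\lesssim
w\big(d_2(\alpha,\beta)^2+e^{-w}\big)+e^{-3w}\nm\alpha_\gamma .
\end{equation}
If $\alpha\le2\beta$, then
\begin{equation}\label{hell2}
\rp\alpha\beta\lesssim w\,d_2(\alpha,\beta)^2+e^{-w}.
\end{equation}
\end{proposition}
\begin{proof}
We have $\phi(x)\lesssim w(\sqrt x-1)^2$ for $x\le e^{16w}$, and
$\phi(x)\le4x^{5/4}\le4e^{-4w}x^{3/2}$ for larger $x$. Hence, by (\ref{nsform}),
\[
\rp\alpha{\beta'}\lesssim w\,d_2(\alpha,\beta')^2
+e^{-4w}\tr\alpha^{3/2}\beta'^{-1/2}.
\]
For $\beta'=\beta+e^{-w}\gamma$, the last trace is at most
$e^{w/2}\nm\alpha_\gamma$ by (\ref{gnorm}), and $d_2(\beta,\beta')^2\le e^{-w}$
by (\ref{psay}). For $\beta'=\beta\ge\alpha/2$, the trace is at most $\sqrt2$.
\end{proof}

\begin{proposition}\label{reg}
Define $\tilde\alpha>0$ by
$\tilde\alpha^{-1/2}=(\alpha+e^{-w}\gamma)^{-1/2}+e^{-w}\gamma^{-1/2}$. Then
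\begin{gather}
e^{-w}\gamma^{1/2}\le\tilde\alpha^{1/2}\le e^w\gamma^{1/2},\qquad
\nm{\ln\tilde\alpha-\ln\gamma}_\infty\le2w,\label{reg1}\\
\tr\tilde\alpha\le\tr\alpha+e^{-w},\qquad
\re\alpha{\tilde\alpha}\le2e^{-w}\nm\alpha_\gamma.\label{reg2}
\end{gather}
Moreover, every $\alpha'\ge0$ satisfies
\begin{equation}\label{cont}
\re{\alpha'}\gamma\ge\re\alpha\gamma-3w\nm{\alpha-\alpha'}_1
-e^{-w}(1+2\nm\alpha_\gamma).
\end{equation}
\end{proposition}
\begin{proof}
The operator $\tilde\alpha^{-1/2}$ lies between $e^{-w}\gamma^{-1/2}$ and
$(e^{w/2}+e^{-w})\gamma^{-1/2}\le e^w\gamma^{-1/2}$, which gives (\ref{reg1}).
The trace bound follows from
$\tilde\alpha^{1/2}\le(\alpha+e^{-w}\gamma)^{1/2}$. The other bound in
(\ref{reg2}) follows from (\ref{threehalf}), (\ref{gnorm}) and
$\tr\alpha^{3/2}(\alpha+e^{-w}\gamma)^{-1/2}\le\tr\alpha$. For (\ref{cont}),
insert these bounds and $\re{\alpha'}{\tilde\alpha}\ge\tr(\alpha'-\tilde\alpha)$
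into the identity
\[
\re{\alpha'}\gamma-\re\alpha\gamma=\re{\alpha'}{\tilde\alpha}
-\re\alpha{\tilde\alpha}+\tr(\alpha'-\alpha)(\ln\tilde\alpha-\ln\gamma).\qedhere
\]
\end{proof}

Now fix $\rho_{XB}=\sum_{x\in\clx}|x\ra\la x|\ot A_x$. Write
$\sigma=\rho_B=\sum_xA_x$, and restrict $\hil_B$ so that $\sigma>0$. Let
$\rho>0$ be the restriction of $\rho_{XB}$ to its support
$\hil_R=\bigoplus_x\operatorname{supp}A_x$. Let $\Psi:\hil_R\to\hil_B$ be the
operator whose $x$-th block is $\Psi_x=A_x^{1/2}$, so that
$\Psi\Psi^\dag=\sigma$. For $g:\clx\to\cls$, let
$\Psi^g:\hil_R\to\hil_S\ot\hil_B$ have the blocks $|g(x)\ra\ot\Psi_x$. The
leakage of $g$ is
\[
\lk(g)=\re{\Psi^g\Psi^{g\dag}}\tau,\qquad\tau=\pi_S\ot\sigma,
\]
and $D(S|BG)=\E\lk(G)$. The random function $G$ is \emph{two-universal} if
$\Pr[G(x)=G(x')]\le1/|\cls|$ whenever $x\ne x'$.

\section{Randomness extraction}
We begin by splitting $\Psi$ along the information spectrum.

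\begin{definition}\label{defphi}
Take eigendecompositions $A_x=\sum_ia_{xi}|u_{xi}\ra\la u_{xi}|$, with
$a_{xi}>0$, and $\sigma=\sum_jb_j|v_j\ra\la v_j|$. The \emph{information
spectrum} is the random variable $Z=\ln(b_j/a_{xi})$, where $(x,i,j)$ has
probability $a_{xi}|\la v_j|u_{xi}\ra|^2$. These probabilities are the squared
moduli of the entries of $\Psi$ in the eigenbases. For an interval $I$, let
$\Psi_I$, $\Psi_{x,I}$ and $\Psi_I^g$ be obtained by keeping only the entries
with $Z\in I$. With $\id$ the identity map of $\clx$, put
\[
\omega_I=\Psi_I\Psi_I^\dag,\qquad
\eta_I=\Psi_I^{\id\dag}\Psi_I^{\id}=\bigoplus_x\Psi_{x,I}^\dag\Psi_{x,I}.
\]
The \emph{heavy part} at level $r$ is $\eta_r=\eta_{(-\infty,r]}$, and the
\emph{light part} is $\omega_r=\omega_{(r,\infty)}$. Finally, for $w\ge1$, let
\begin{align*}
\Phi(r)&=\E(r-Z)_++\re{\eta_r}\rho+\re{\omega_r}\sigma,\\
q(r)&=\Pr[Z\le r],\qquad\delta(r,w)=\Pr[|Z-r|\le8w]+e^{-w}.
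\end{align*}
\end{definition}

These objects do not depend on the choice of eigenbases. We have
$\nm{\Psi^g_I}_2^2=\Pr[Z\in I]$, so $\tr\eta_r=q(r)$ and
$\tr\omega_r=1-q(r)$. Since $A_x\le\sigma$,
\begin{equation}\label{mgf}
\E e^{-Z}=\sum_x\tr A_x\sigma^{-1}A_x\le1 .
\end{equation}
Two-universality enters only through the following estimates.

\begin{proposition}\label{norms}
Let $I\subset(u,\infty)$ and $J\subset(-\infty,v]$ be intervals. Then
\begin{gather}
\nm{\omega_I}_\sigma\lesssim1,\qquad\nm{\eta_J}_\rho\lesssim1,\label{n1}\\
\nm{\Psi_J\Psi_I^\dag}_1+\nm{\Psi_J^{\id\dag}\Psi_I^{\id}}_1
\lesssim e^{(v-u)/4}.\label{n2}
\end{gather}
If $G$ is two-universal and $r=\ln|\cls|$, then
\begin{align}
\E\nm{\Psi_I^G\Psi_I^{G\dag}-\pi_S\ot\omega_I}_\tau^2&\lesssim e^{r-u},&
\E\nm{\Psi_J^{G\dag}\Psi_J^G-\eta_J}_\rho^2&\lesssim e^{v-r},\label{n3}\\
\E\nm{\Psi_J^G\Psi_I^{G\dag}}_1&\lesssim e^{(\max\{v,r\}-u)/4},&
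\E\nm{\Psi_J^{G\dag}\Psi_I^G}_1&\lesssim e^{(v-\min\{u,r\})/4}.\label{n4}
\end{align}
\end{proposition}
\begin{proof}
We have $\nm{\sigma^{-1/4}\Psi}_4=\nm{\Psi^{\id}\rho^{-1/4}}_4=1$, while
$\nm{\omega_I}_\sigma=\nm{\sigma^{-1/4}\Psi_I}_4^2$ and
$\nm{\eta_J}_\rho=\nm{\Psi_J^{\id}\rho^{-1/4}}_4^2$. Thus
Proposition~\ref{mult} gives (\ref{n1}).

Put $h_I(z)=e^{-z/4}1_I(z)$ and $h_J(z)=e^{z/4}1_J(z)$. Comparison of entries
shows that
\begin{align*}
\sigma^{-1/4}\Psi_{x,I}&=h_I\circ A_x^{1/4},&
\Psi_J\rho^{-1/4}&=h_J\circ(\sigma^{-1/4}\Psi),\\
\Psi_I^g\rho^{1/4}&=e^{r/4}h_I\circ(\tau^{1/4}\Psi^g),&
\tau^{1/4}\Psi_J^g&=e^{-r/4}h_J\circ(\Psi^g\rho^{1/4}).
\end{align*}
By H\"older's inequality, $\tau^{1/4}\Psi^g$ and $\Psi^g\rho^{1/4}$ have
$4/3$-norm at most $1$. Proposition~\ref{mult} therefore yields
\begin{align}
\nm{\sigma^{-1/4}\Psi_{x,I}}_4^4&\lesssim e^{-u}\tr A_x,&
\nm{\Psi_J\rho^{-1/4}}_4^4&\lesssim e^v,\label{l4}\\
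\nm{\Psi_I^g\rho^{1/4}}_{4/3}&\lesssim e^{(r-u)/4},&
\nm{\tau^{1/4}\Psi_J^g}_{4/3}&\lesssim e^{(v-r)/4}.\label{l43}
\end{align}

Let $L_x=\sigma^{-1/4}\Psi_{x,I}\Psi_{x,I}^\dag\sigma^{-1/4}\ge0$. The two
expectations in (\ref{n3}) are, respectively,
\begin{gather*}
\sum_{x,x'}\big(e^r\Pr[G(x)=G(x')]-1\big)\tr L_xL_{x'}\le e^r\sum_x\tr L_x^2,\\
\sum_{x\ne x'}\Pr[G(x)=G(x')]\,
\nm{A_x^{-1/4}\Psi_{x,J}^\dag\Psi_{x',J}A_{x'}^{-1/4}}_2^2
\le e^{-r}\nm{\Psi_J\rho^{-1/4}}_4^4 .
\end{gather*}
So (\ref{l4}) proves (\ref{n3}). Together with (\ref{n1}), this gives
\begin{equation}\label{l4g}
\E\nm{\tau^{-1/4}\Psi_I^G}_4^4\lesssim1+e^{r-u},\qquad
\E\nm{\Psi_J^G\rho^{-1/4}}_4^4\lesssim1+e^{v-r}.
\end{equation}
H\"older's inequality with (\ref{l43}) and (\ref{l4g}) proves (\ref{n4}). It
also bounds the first term of (\ref{n2}), if we use (\ref{l4}) and take
$|\cls|=1$ in (\ref{l43}). For the second term of (\ref{n2}), apply (\ref{n4})
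to a fixed injection of $\clx$ into a set of size at least $e^u$, which is
two-universal.
\end{proof}

\begin{proposition}\label{stab}
Let $w\ge1$, $\delta=\delta(r,w)$ and $q=q(r)$. For $r\le y\le r+4w$,
\begin{equation}\label{shift}
|\re{\eta_y}\rho-\re{\eta_r}\rho|+|\re{\omega_y}\sigma-\re{\omega_r}\sigma|
\lesssim w\delta .
\end{equation}
Moreover,
\begin{equation}\label{sizes}
q\ln q\le\re{\eta_r}\rho\lesssim w\delta,\qquad
-q\le\re{\omega_r}\sigma\lesssim w\delta .
\end{equation}
\end{proposition}
\begin{proof}
We first claim that, for intervals $J\subset(-\infty,y]$ and
$I\subset(y,\infty)$ with $r\le y\le r+4w$,
\begin{equation}\label{adj}
\nm{\Psi_J\Psi_I^\dag}_1+\nm{\Psi_J^{\id\dag}\Psi_I^{\id}}_1\lesssim\delta .
\end{equation}
Split $J$ at $y-4w$ and $I$ at $y+4w$. Three of the four pairs of pieces are
separated by $4w$, and contribute $O(e^{-w})$ by (\ref{n2}). In the fourth pair,
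both factors have squared $2$-norm at most $\delta$. This proves (\ref{adj}).
Expanding the products gives
$\nm{\eta_y-\eta_r}_1+\nm{\omega_y-\omega_r}_1\lesssim\delta$, and (\ref{shift})
follows from (\ref{cont}) and (\ref{n1}).

The lower bounds in (\ref{sizes}) follow from (\ref{nsform}), applied to
$\eta_r/q$ when $q>0$ and to $\omega_r$. For the upper bounds, let
$(\alpha,\gamma)$ be $(\eta_r,\rho)$ or $(\omega_r,\sigma)$. By (\ref{adj}),
$\gamma-\alpha$ is within $O(\delta)$ of a positive operator in trace norm.
Hence $\tr(\alpha-\lambda\gamma)_+\lesssim\delta$ for $\lambda\ge1$. For any
projection $P$ we have $\tr P\alpha\le\nm\alpha_\gamma\sqrt{\tr P\gamma}$, so
also $\tr(\alpha-\lambda\gamma)_+\le\nm\alpha_\gamma^2/(4\lambda)$. Finally,
$\tr(\gamma-\lambda\alpha)_+\le\tr(\gamma-\alpha)+\tr(\alpha-\gamma)_+$. Thus
(\ref{frenkel}) gives
\[
\re\alpha\gamma\lesssim\delta+\int_1^{e^w}\frac{\delta}{\lambda}\,d\lambda
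+\int_{e^w}^\infty\frac{d\lambda}{\lambda^2}\lesssim w\delta.\qedhere
\]
\end{proof}

Our main result is that $\Phi$ controls the leakage in both directions.

\begin{theorem}\label{main}
There is a universal constant $C$ with the following property. Let $\rho_{XB}$
be a finite-dimensional classical-quantum state, let $r\ge0$ and $w\ge1$, and put
$\delta=\delta(r,w)$.

(a) If $|\cls|=e^r$, then every two-universal $G:\clx\to\cls$ satisfies
\[
D(S|BG)\le\Phi(r)+Cw\delta .
\]

(b) If $|\cls|\ge e^r$, then every function $g:\clx\to\cls$ satisfies
\[
\lk(g)\ge\Phi(r)-Cw\delta .
\]
\end{theorem}

\begin{proof}[Proof of (a)]
Put $y=r+4w$, $Y=\Psi^G_{(-\infty,y]}$ and $U=\Psi^G_{(y,\infty)}$. Let
$T=[\,Y\ \ U\,]$, acting on $\hil_R\oplus\hil_R$, and let
\[
N=TT^\dag=YY^\dag+UU^\dag,\qquad\Xi=YU^\dag+UY^\dag .
\]
The output state is $N+\Xi$. The matrices $Y$ and $U$ have disjoint sets of
nonzero entries, and $\tau$ is diagonal. Hence
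\begin{equation}\label{orth}
\tr U^\dag Y=\tr U^\dag(\ln\tau)Y=0 .
\end{equation}
Define
\begin{gather*}
\Delta_1=\re{N+\Xi}N,\qquad\Delta_2=\tr\Xi\ln N,\qquad
\Delta_3=\re{T^\dag T}{Y^\dag Y\oplus U^\dag U},\\
\Delta_4=\re{Y^\dag Y}{\eta_y},\qquad
\Delta_5=\re{UU^\dag}{\pi_S\ot\omega_y}.
\end{gather*}
Here $\eta_y$ is the part of $Y^\dag Y$ which is block diagonal in $x$, and
$\omega_y=\tr_SUU^\dag$. Since $MM^\dag$ and $M^\dag M$ have the same nonzero
eigenvalues for any $M$, we obtain the identities
\begin{align*}
\lk(G)&=\Delta_1+\Delta_2+\Delta_3+\re{YY^\dag}\tau+\re{UU^\dag}\tau,\\
\re{YY^\dag}\tau&=\E[(r-Z)1_{Z\le y}]+\re{\eta_y}\rho+\Delta_4,\\
\re{UU^\dag}\tau&=\re{\omega_y}\sigma+\Delta_5 .
\end{align*}
The expectation in the second line is at most $\E(r-Z)_+$. In view of
(\ref{shift}), it suffices to show that $\E\Delta_k\lesssim w\delta$ for each
$k$.

For $\Delta_1$, split the interval of $Y$ at $r$ and that of $U$ at $r+8w$. The
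pair $(r,y]$, $(y,r+8w]$ contributes at most $\delta$ to $\nm{YU^\dag}_1$. By
(\ref{n4}), the other pairs contribute $O(e^{-w})$ on average. Thus
\begin{equation}\label{cross}
\E\nm{YU^\dag}_1\lesssim\delta .
\end{equation}
Since $N+\Xi\le2N$ and $\tr\Xi=0$, inequalities (\ref{hell2}) and (\ref{psay})
give $\E\Delta_1\lesssim w\delta$.

For $\Delta_2$, the bound (\ref{cross}) alone is not enough, because $\ln N$ can
be arbitrarily large in norm. Consider the entire function
\[
f(z)=\E\tr U^\dag\tau^{-z}N^zY,
\]
which is bounded on vertical strips. By (\ref{orth}),
$\E\Delta_2=2\operatorname{Re}f'(0)$. H\"older's inequality gives
\[
|f(z)|\le\begin{cases}
\E\nm{YU^\dag}_1\lesssim\delta,&\operatorname{Re}z=0,\\
\E\big[\nm{\tau^{-1/4}U}_4\nm{N^{1/4}}_4\nm Y_2\big]\lesssim1,
&\operatorname{Re}z=1/4,\\
\E\big[\nm U_2\nm{\tau^{1/4}}_4\nm{N^{-1/4}Y}_4\big]\le1,
&\operatorname{Re}z=-1/4 .
\end{cases}
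\]
The second line uses (\ref{l4g}), and the third uses
$N^{-1/4}YY^\dag N^{-1/4}\le N^{1/2}$. By the three-lines theorem and
$\delta\ge e^{-w}$,
\[
|f(z)|\lesssim\delta^{1-4|\operatorname{Re}z|}
\le\delta e^{4w|\operatorname{Re}z|}\qquad(|\operatorname{Re}z|\le1/4).
\]
Cauchy's estimate on the circle $|z|=1/(4w)$ now gives
$|f'(0)|\lesssim w\delta$.

For $\Delta_3$ and $\Delta_4$, let $Y_0=\Psi^G_{(-\infty,r-4w]}$. Then
$\nm{Y-Y_0}_2^2\le\delta$, and the same holds with $\id$ in place of $G$. By the
triangle inequality, (\ref{psay}), (\ref{n4}) and (\ref{n3}),
\begin{align*}
\E\,d_2(T^\dag T,Y^\dag Y\oplus U^\dag U)^2
&\lesssim\delta+\E\nm{Y_0^\dag U}_1\lesssim\delta,\\
\E\,d_2(Y^\dag Y,\eta_y)^2
&\lesssim\delta+\E\nm{Y_0^\dag Y_0-\eta_{r-4w}}_\rho\lesssim\delta .
\end{align*}
Since $T^\dag T\le2(Y^\dag Y\oplus U^\dag U)$, the first line and (\ref{hell2})
bound $\E\Delta_3$. The operator $\beta=\eta_y+e^{-w}\rho$ is block diagonal, so
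\[
\Delta_4=\rp{Y^\dag Y}\beta-\rp{\eta_y}\beta\le\rp{Y^\dag Y}\beta .
\]
By (\ref{l4g}), $\E\nm{Y^\dag Y}_\rho\lesssim e^{2w}$. Hence (\ref{hell1}) gives
$\E\Delta_4\lesssim w\delta$.

In the same way, $\Delta_5\le\rp{UU^\dag}{\pi_S\ot\omega_y+e^{-w}\tau}$. Here
$\E\,d_2(UU^\dag,\pi_S\ot\omega_y)^2\lesssim e^{-2w}$ by (\ref{psay}) and
(\ref{n3}), and $\E\nm{UU^\dag}_\tau\lesssim1$ by (\ref{l4g}). A last use of
(\ref{hell1}) bounds $\E\Delta_5$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\tilde\omega$ and $\tilde\eta$ be given by Proposition~\ref{reg} for the
pairs $(\omega_r,\sigma)$ and $(\eta_r,\rho)$. Note that $\tilde\eta$ is block
diagonal in $x$. Write $\mathsf L$ and $\mathsf R$ for left and right
multiplication, and put
$\Omega=\mathsf L_{\pi_S\ot\tilde\omega}+\mathsf R_{\tilde\eta}$.

Take a singular value decomposition $\Psi^g=\sum_k\sqrt{t_k}|e_k\ra\la f_k|$.
The compression of $\Omega$ to the span of the orthonormal family
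$|e_k\ra\la f_k|$ is diagonal, with entries
\[
c_k=\la e_k|\pi_S\ot\tilde\omega|e_k\ra+\la f_k|\tilde\eta|f_k\ra .
\]
By (\ref{reg2}), $\sum_kc_k\le1+2e^{-w}$. Jensen's operator inequality and
$t\ln(c/t)\le c-t$ give
\[
\la\Psi^g,(\ln\Omega)\Psi^g\ra\le\sum_kt_k\ln c_k\le\sum_kt_k\ln t_k+2e^{-w}.
\]
The map $\Omega$ acts separately on each block $(s,x)$, in a way which does not
depend on $s$. The left-hand side is therefore independent of $g$, and
\begin{equation}\label{conv}
\lk(g)\ge\big\la\Psi,\ln(\mathsf L_{\tilde\omega}
+|\cls|\mathsf R_{\tilde\eta})\Psi\big\ra-\tr\sigma\ln\sigma-2e^{-w}.
\end{equation}

Put $\mathsf a=\ln\mathsf L_{\tilde\omega}$,
$\mathsf b=r+\ln\mathsf R_{\tilde\eta}$ and $\Theta=\mathsf b-\mathsf a$. These
maps commute. The logarithm in (\ref{conv}) dominates $\mathsf a+\Theta_+$,
which dominates both $\mathsf a$ and $\mathsf b$. Now let
$Y=\Psi_{(-\infty,r]}$ and $U=\Psi_{(r,\infty)}$. The inner product in
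(\ref{conv}) is at least
\[
\la Y,\mathsf bY\ra+\la U,\mathsf aU\ra
+2\operatorname{Re}\la U,\mathsf aY\ra+2\operatorname{Re}\la U,\Theta_+Y\ra .
\]
We have $\tr\sigma\ln\sigma=\tr(YY^\dag+\omega_r)\ln\sigma$ and
$\E(r-Z)_+=\tr\eta_r(r+\ln\rho)-\tr YY^\dag\ln\sigma$. Hence
\[
\la Y,\mathsf bY\ra+\la U,\mathsf aU\ra-\tr\sigma\ln\sigma
=\Phi(r)-\re{\eta_r}{\tilde\eta}-\re{\omega_r}{\tilde\omega},
\]
which is at least $\Phi(r)-O(e^{-w})$ by (\ref{reg2}) and (\ref{n1}). By
(\ref{reg1}) and (\ref{adj}),
\[
|\la U,\mathsf aY\ra|=|\tr U^\dag(\ln\tilde\omega-\ln\sigma)Y|\lesssim w\delta .
\]

Only $\la U,\Theta_+Y\ra$ is left. The map
$\Theta_0=r+\ln\mathsf R_\rho-\ln\mathsf L_\sigma$ multiplies entries by $r-Z$.
Taking tensor products of the inequalities (\ref{reg1}) and of their inverses
gives
\begin{equation}\label{theta}
e^{\pm\Theta/2}\le e^{2w}e^{\pm\Theta_0/2}.
\end{equation}
Write $Y=Y_0+Y_1$ and $U=U_0+U_1$, with $Y_1=\Psi_{(-\infty,r-8w]}$ and
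$U_1=\Psi_{(r+8w,\infty)}$. Then $\nm{Y_0}_2^2,\nm{U_0}_2^2\le\delta$. Combining
(\ref{theta}) with the scalar bounds $x_+^2\lesssim e^{x/2}$ and
$x_+^2\lesssim w^2(1+e^{x/2-2w})$, we get
\[
\nm{\Theta_+U_1}_2+\nm{\Theta_-Y_1}_2\lesssim e^{-w},\qquad
\nm{\Theta_+U_0}_2\lesssim w\sqrt\delta .
\]
Since $\la U_0,\Theta_0Y_1\ra=0$,
\[
\la U,\Theta_+Y\ra=\la\Theta_+U_1,Y\ra+\la\Theta_+U_0,Y_0\ra
+\la U_0,\Theta_-Y_1\ra+\la U_0,(\Theta-\Theta_0)Y_1\ra .
\]
The first three terms are $O(w\delta)$. The fourth equals
\[
\tr U_0^\dag Y_1(\ln\tilde\eta-\ln\rho)
-\tr Y_1U_0^\dag(\ln\tilde\omega-\ln\sigma).
\]
Only the diagonal blocks of $U_0^\dag Y_1$ contribute to the first trace. Thus
(\ref{reg1}) and (\ref{n2}) bound both traces by $O(we^{-2w})$.
\end{proof}

The probability in $\delta(r,w)$ cannot be omitted. Indeed, let $X$ be a uniform
bit, let $B$ be trivial and let $|\cls|=2$. A bijection then leaks nothing,
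whereas a uniformly random function leaks $\frac12\ln2$. With $w=1$, the theorem
and (\ref{sizes}) show that the leakage of every two-universal family, and also
the least possible leakage, is within a universal constant of $\E(r-Z)_+$.

To compare the theorem with (\ref{old}), recall from~\cite{wat} that
$R_\ep=R_\ep(X|B)$ is the supremum of those $\lambda$ for which
$\tr P\sigma\ge1-\ep$, where $P$ projects onto the nonpositive spectral subspace
of $\sum_xA_x^2-e^{-\lambda}\sigma^2$.

\begin{corollary}\label{coll}
Let $G$ be two-universal, let $\ep\ge0$, and suppose that
$\zeta=\ep+(|\cls|e^{-R_\ep})^{1/12}\le1/e$. Then, with a universal
constant~$C$,
\[
D(S|BG)\le\ep\ln|\cls|+C\zeta\ln(1/\zeta).
\]
\end{corollary}
\begin{proof}
Take $\lambda$ and $P$ as above. Then
$P\Psi\rho\Psi^\dag P\le e^{-\lambda}P\sigma^2P$, so
$\nm{P\Psi\rho^{1/2}}_1\le e^{-\lambda/2}$. By H\"older's inequality for
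quasi-norms,
\[
\nm{P\Psi\rho^{1/4}}_{4/3}^2=\nm{P\Psi\rho^{1/2}\Psi^\dag P}_{2/3}
\le e^{-\lambda/2}.
\]
Write $q(y)=\la\Psi_{(-\infty,y]},(\mathbb I-P)\Psi+P\Psi\ra$. By (\ref{l4}),
$q(y)\le\sqrt{q(y)\ep}+O(e^{(y-\lambda)/4})$. Consequently
\[
q(y)\le\ep+O(e^{(y-R_\ep)/4})\qquad\text{for all }y.
\]
Put $r=\ln|\cls|$ and $w=\ln(1/\zeta)$. Then $e^{(r-R_\ep)/4}\le\zeta^3$, and so
$\delta(r,w)\le q(r+8w)+\zeta\lesssim\zeta$. Also $q(y)\le e^y$ by (\ref{mgf}),
whence
\[
\E(r-Z)_+=\int_{-\infty}^rq(y)\,dy\le e^{-w}+\ep(r+w)+O(\zeta^3).
\]
Now apply Theorem~\ref{main}(a) and (\ref{sizes}).
\end{proof}

\section{Asymptotic optimality}\label{secasym}
We now apply Theorem~\ref{main} to $\rho_{XB}^{\ot n}$. From here on, $n$ is
large and implied constants may depend on $\rho_{XB}$. The symbols
$\rho,\sigma,Z$ refer to one copy, and $\Psi,\eta_r,\omega_r,\Phi,q,\delta$
refer to $n$ copies. The information spectrum $Z_n$ of $n$ copies is a sum of
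$n$ independent copies of $Z$. Let $Q$ be the standard Gaussian tail function,
and let $\psi(t)=\int_t^\infty Q(u)\,du$.

\begin{definition}
Let $H=\E Z=H(X|B)$, $V=\E(Z-H)^2$ and $\kappa=\E(Z-H)^3$. Put
$K=\ln\rho_{XB}-\mathbb I_X\ot\ln\sigma+H\mathbb I$ and
\[
F=\sum_{i,k}|\la i|K|k\ra|^2\lambda_i\lambda_k
\frac{\ln\lambda_i-\ln\lambda_k}{\lambda_i-\lambda_k}.
\]
Here $\rho_{XB}=\sum_i\lambda_i|i\ra\la i|$ is an eigendecomposition with
$\lambda_i>0$, and the fraction means $1/\lambda_i$ when
$\lambda_i=\lambda_k$. Let $\chi=0$ if $\rho_{XB}$ commutes with
$\mathbb I_X\ot\sigma$, and $\chi=1$ otherwise. For $V>0$, put
\[
c(t)=\frac{\kappa+3(V-F)}{6V}\,t^2+\chi\ln t .
\]
Let $\ell_{\rm opt}(n,\ep)$ be the largest $\ln|\cls|$ for which \emph{some}
function $\clx^n\to\cls$ has leakage at most $\ep$. Let
$\ell_{\rm uni}(n,\ep)$ be the largest $\ln|\cls|$ for which \emph{every}
two-universal family has leakage at most $\ep$.
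\end{definition}

Since leakage is an average over the seed, no seeded family exceeds
$\ell_{\rm opt}$. In particular, $\ell_{\rm uni}\le\ell_{\rm opt}$.

\begin{proposition}\label{phiexp}
Suppose that $V>0$. Uniformly in $1/2\le s\le2n^{1/60}$, with
$r=nH-s\sqrt{nV}$ and $w=s^2+\ln n$,
\begin{gather}
q(r)=Q(s)(1+o(1)),\qquad\delta(r,w)\lesssim Q(s)sw/\sqrt n,\label{local}\\
\Phi(r)=\sqrt{nV}\,\psi(s)-Q(s)\big(c(s)+O(1)\big).\label{phin}
\end{gather}
\end{proposition}
\begin{proof}
Cram\'er's theorem~\cite[Ch.~VIII]{pe} gives, uniformly in
$1/4\le u\le n^{1/10}$,
\[
q(nH-u\sqrt{nV})=Q(u)\Big(1-\frac{\kappa u^3}{6V^{3/2}\sqrt n}
+O\big(u/\sqrt n\big)\Big).
\]
This implies (\ref{local}). We integrate it over $u\ge s$; the range
$u>n^{1/10}$ is negligible by Hoeffding's inequality. Since
$\int_s^\infty uQ(u)du=O(Q(s))$ and
$\int_s^\infty u^3Q(u)du=Q(s)(s^2+O(1))$, we obtain
\[
\E(r-Z_n)_+=\sqrt{nV}\,\psi(s)-Q(s)\Big(\frac{\kappa s^2}{6V}+O(1)\Big).
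\]
Write $q=q(r)$. Then $q=Q(s)(1+O(s^3/\sqrt n))\asymp e^{-s^2/2}/s$. By
(\ref{sizes}) and (\ref{local}), $\re{\omega_r}{\sigma^{\ot n}}=O(q)$. So
(\ref{phin}) will follow from
\begin{equation}\label{heavy}
\re{\eta_r}{\rho^{\ot n}}=-q\Big(\frac{V-F}{2V}s^2+\chi\ln s+O(1)\Big).
\end{equation}
If $\chi=0$, then $F=V$, and $\eta_r$ is $\rho^{\ot n}$ times a projection
commuting with it. The left-hand side then vanishes. Assume from now on that
$\chi=1$.

\emph{Step 1: smoothing the cutoff.} Put $\theta=s/\sqrt{nV}$ and $m=n^{2/5}$.
Then $r/n=H-V\theta$ and $\theta m=o(1)$. Fix a Schwartz probability density
$\varphi$ whose Fourier transform $\hat\varphi$ is supported in $[-1,1]$. Let
$f_0(y)=e^{-\theta y/2}1_{y\ge0}$, and let $f_1$ be its convolution with
$\varphi(\cdot/m)/m$. Apart from its jump at $0$, the function $f_0$ is
$\theta/2$-Lipschitz. Hence
\[
|f_1(y)-f_0(y)|\lesssim\theta m+(1+|y|/m)^{-1}.
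\]
For $k=0,1$, let $Y_k$ be obtained by multiplying the entries of $\Psi^{\id}$ by
$e^{\theta y/2}f_k(y)$, where $y=r-Z_n$. Then $\eta_r=Y_0^\dag Y_0$. Put
$\eta'=Y_1^\dag Y_1$ and $q'=\tr\eta'$.

Under the law tilted by $e^{\theta y}$, the variable $Z_n$ is again an i.i.d.\
sum. By the Berry--Esseen theorem, every interval of length $m$ has tilted
probability $O(m/\sqrt n)$. Also $\E e^{\theta y}\asymp e^{-s^2/2}\asymp sq$.
Summing over such intervals, we find
\[
\nm{Y_1-Y_0}_2^2=\E\big[e^{\theta y}|f_1(y)-f_0(y)|^2\big]
\lesssim sq\big(\theta^2m^2+m/\sqrt n\big)\lesssim sq\,n^{-1/10}.
\]
It follows that
\begin{equation}\label{close}
|q'-q|\le\nm{\eta'-\eta_r}_1\lesssim q\,s^{1/2}n^{-1/20}=o(q/w).
\end{equation}

\emph{Step 2: an integral of tensor powers.} For real $u$, put $z=\theta/2+iu$
and
\[
\mu(u)=\frac{\hat\varphi(mu)}{2\pi z},\qquad
T_u=e^{zr/n}(\mathbb I_X\ot\sigma)^{-z}\rho^{1/2+z},
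\]
where $T_u$ maps $\hil_R$ to $\hil_X\ot\hil_B$. Fourier inversion gives
$Y_1=\int\mu(u)T_u^{\ot n}du$. Let $b=\tr T_u^\dag T_{u+\nu}$ and
$M=T_u^\dag T_{u+\nu}/b$, both functions of $(u,\nu)$. Then
\begin{equation}\label{integral}
\eta'=\iint\overline{\mu(u)}\mu(u+\nu)\,b^nM^{\ot n}\,du\,d\nu ,
\end{equation}
and $|u|,|\nu|\le2/m$ on the domain of integration. Let $\xi$ be the state $M$
at $u=\nu=0$, and let $\dot\rho=\rho^{1/2}K\rho^{1/2}$, a traceless operator on
$\hil_R$. We have $b=\E e^{(\theta+i\nu)(r/n-Z)}$ and
$T_u=\rho^{1/2}+zK\rho^{1/2}+O(|z|^2)$. Taylor expansion therefore gives
\begin{gather}
b^n=e^{-s^2/2-nV\nu^2/2}\big(1+O(n^{-1/5})\big),\label{tay1}\\
\xi=\rho+\theta\dot\rho+O(\theta^2),\qquad
M=\xi+i\nu\dot\rho+O(m^{-2}).\label{tay2}
\end{gather}
In particular, the eigenvalues of $\xi$ stay bounded away from zero. In
$L^2(\mathbb R)$ we have $\nm\mu_2\lesssim\theta^{-1/2}$ and
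$\nm{\mu'}_2\lesssim\theta^{-3/2}$. With
$\Gamma(\nu)=\int\overline{\mu(u)}\mu(u+\nu)du$, the Cauchy--Schwarz inequality
gives
\begin{equation}\label{mu}
\int|\mu(u)\mu(u+\nu)|\,du\lesssim\theta^{-1},\qquad
|\Gamma(\nu)-\Gamma(0)|\lesssim|\nu|\theta^{-2}.
\end{equation}

\emph{Step 3: norm bounds.} Let $V_1=\nm{\dot\rho}_\rho^2$. Since
$V=\tr\rho_{XB}K^2$ and $\chi=1$,
\[
V-V_1=\tfrac12\nm{[K,\rho_{XB}^{1/2}]}_2^2>0 .
\]
Let $M'$ be the value of $M$ at $(u',\nu')$. Both $M-\xi$ and $M'-\xi$ are
traceless, so (\ref{tay2}) gives
\[
\tr M\xi^{-1/2}M'\xi^{-1/2}=1-V_1\nu\nu'+O(m^{-3}).
\]
Insert (\ref{integral}) twice, and use (\ref{tay1}), (\ref{mu}) and
$nm^{-3}=o(1)$. This yields
\begin{equation}\label{xinorm}
\nm{\eta'}_{\xi^{\ot n}}^2\lesssim\frac{e^{-s^2}}{\theta^2}
\iint e^{-n(V-V_1)(\nu^2+\nu'^2)/2}d\nu\,d\nu'\lesssim q^2 .
\end{equation}
With $\rho$ in place of $\xi$, the single-copy trace is
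$1+V_1(\theta+i\nu)(\theta+i\nu')+O(m^{-3})$. The same computation then gives
$\nm{\eta'}_{\rho^{\ot n}}^2\lesssim q^2e^{V_1s^2/V}\lesssim1$. Thus
(\ref{cont}), applied in both directions with (\ref{n1}) and (\ref{close}),
shows that
\begin{equation}\label{replace}
\re{\eta_r}{\rho^{\ot n}}=\re{\eta'}{\rho^{\ot n}}+o(q).
\end{equation}

\emph{Step 4: evaluation.} Put $W=\ln\xi-\ln\rho-\re\xi\rho\,\mathbb I$, so that
$W=O(\theta)$ and $\tr\xi W=0$. Let $W_n$ be the sum of the copies of $W$ on the
$n$ factors. Then
\begin{equation}\label{four}
\re{\eta'}{\rho^{\ot n}}=q'\ln q'+q'\re{\eta'/q'}{\xi^{\ot n}}
+q'n\re\xi\rho+\tr\eta'W_n .
\end{equation}
Here $\ln q'=-s^2/2-\ln s+O(1)$. By (\ref{threehalf}), (\ref{gnorm}) and
(\ref{xinorm}), $0\le\re{\eta'/q'}{\xi^{\ot n}}\lesssim1$. The Hessian of the
relative entropy at $\rho$ in the direction $\dot\rho$ is $F$, so
\[
n\re\xi\rho=nF\theta^2/2+O(n\theta^3)=Fs^2/(2V)+o(1).
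\]
For the last term of (\ref{four}), note that
$\tr M^{\ot n}W_n=n\tr MW=in\nu\tr\dot\rho W+O(n\theta m^{-2})$. By
(\ref{integral}), (\ref{tay1}) and (\ref{mu}),
\[
e^{s^2/2}\tr\eta'W_n=in(\tr\dot\rho W)\int\Gamma(\nu)\,\nu\,
e^{-nV\nu^2/2}d\nu+O(n^{-1/5}).
\]
By oddness we may replace $\Gamma(\nu)$ by $\Gamma(\nu)-\Gamma(0)$. The
right-hand side is then
$O(n\theta\cdot\theta^{-2}n^{-3/2})+O(n^{-1/5})=O(1/s)$. Hence
$\tr\eta'W_n=O(q)$. Substituting into (\ref{four}), and using (\ref{close}) and
(\ref{replace}), we arrive at (\ref{heavy}).
\end{proof}

\begin{theorem}\label{asym}
Let $\rho_{XB}$ be a finite-dimensional classical-quantum state with $V>0$.
Define $t$ by $\sqrt{nV}\,\psi(t)=\ep$. As $n\to\infty$, uniformly over those
$\ep$ for which $1\le t\le n^{1/60}$,
\begin{gather}
\ell_{\rm opt}(n,\ep)=nH-\sqrt{nV}\,t+\frac{\kappa+3(V-F)}{6V}\,t^2
+\chi\ln t+O(1),\label{length}\\
0\le\ell_{\rm opt}(n,\ep)-\ell_{\rm uni}(n,\ep)
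\lesssim\frac{t(t^2+\ln n)^2}{\sqrt n}=o(1).\label{gap}
\end{gather}
\end{theorem}
\begin{proof}
Put $r_0=nH-\sqrt{nV}\,t+c(t)$ and $\gamma_n=t(t^2+\ln n)^2/\sqrt n$. Let
$r=r_0+a$ with $a$ bounded. This corresponds to $s=t-(c(t)+a)/\sqrt{nV}$. Since
$t^5/\sqrt n\to0$, expanding (\ref{phin}) around $t$ gives
\[
\Phi(r_0+a)=\ep+Q(t)\big(a+O(1)\big).
\]
Once $n$ is large, the last constant does not depend on the bound on $a$. By
(\ref{local}), the error in Theorem~\ref{main} at these values of $r$ is
$O(Q(t)\gamma_n)$.

By (\ref{mgf}) and $V>0$, we have $H>0$. The logarithms of integers are
therefore exponentially closely spaced near $r_0$. For a large enough constant
$a_0$, Theorem~\ref{main}(a) now gives $\ell_{\rm uni}\ge r_0-a_0$, and
Theorem~\ref{main}(b) excludes every $|\cls|\ge e^{r_0+a_0}$. This proves
(\ref{length}).

Next let $r_*=\ell_{\rm opt}(n,\ep)$. Theorem~\ref{main}(b) gives
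$\Phi(r_*)\le\ep+O(Q(t)\gamma_n)$. For a constant $a_1>0$, choose $\cls$ so that
$r=\ln|\cls|$ lies in $[r_*-2a_1\gamma_n,\,r_*-a_1\gamma_n]$. We have
$\E(r_*-Z_n)_+-\E(r-Z_n)_+\ge(r_*-r)q(r)$. Hence (\ref{shift}) and
Theorem~\ref{main}(a) show that every two-universal family into $\cls$ satisfies
\[
D(S|B^nG)\le\ep-a_1\gamma_nq(r)+O(Q(t)\gamma_n).
\]
Since $q(r)\sim Q(t)$, this is at most $\ep$ when $a_1$ is large enough, and
(\ref{gap}) follows.
\end{proof}

For large $n$, the theorem covers all $\ep$ with
$\exp(-n^{1/31})\le\ep\le1$. For fixed $\ep$ we have
$t^2=\ln n-2\ln\ln n+O(1)$, so the last two explicit terms of (\ref{length}) are
multiples of quantities of order $\ln n$ and $\ln\ln n$.

As an example, encode a uniform bit in the states
$\sqrt p\,|0\ra\pm\sqrt{1-p}\,|1\ra$, where $0<p<1/2$. Then
$\eta_r=q\rho^{\ot n}$ and $\re{\omega_r}{\sigma^{\ot n}}=0$, so
$\Phi(r)=\E(r-Z_n)_++q\ln q$. Here $F=0$ and $\chi=1$, and the term $q\ln q$
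lengthens the key by $t^2/2+\ln t+O(1)$.

We can now quantify the gain over the earlier bounds. The sandwiched R\'enyi
bounds of~\cite{cghhl,gour} have the form
$C_\theta\exp(\theta(r-n\tilde H_{1+\theta}))$ for $0<\theta\le1$, with
$C_\theta\asymp1/\theta$ and $\tilde H_{1+\theta}=H-V\theta/2+O(\theta^2)$. At
$r=nH-s\sqrt{nV}$, their minimum over $\theta$ has order
$\sqrt n\,e^{-s^2/2}/s$. By (\ref{phin}), the leakage has order
$\sqrt n\,e^{-s^2/2}/s^2$. For fixed $\ep$, those bounds thus underestimate the
key length by an amount of order $\sqrt{n/\ln n}\,\ln\ln n$. The unrelaxed bound
(\ref{jensen}) is not sharp either. For trivial $B$ it equals
$\E\ln(1+e^{r-Z_n})\ge\E(r-Z_n)_+$, whereas
$\Phi(r)=\E(r-Z_n)_++(1-q)\ln(1-q)$. For fixed $\ep$, this difference costs at
least $1-o(1)$ nats of key.

\section{Concluding remarks}
The leakage of two-universal hashing is described by the information spectrum
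together with two relative entropies, one for its heavy part and one for its
light part. Some questions remain open. We have not computed the constant in
Theorem~\ref{main}, so we claim no numerical advantage at a given block length.
The bounded term in (\ref{length}) is not identified in closed form; to do so one
would have to refine, among other terms, the relative entropy
$\re{\eta'/q'}{\xi^{\ot n}}$ in (\ref{four}). The exponent $1/60$ was not
optimized, and our results give no new error exponent at fixed rates below $H$.
The range obtained does include leakage which decays faster than every
polynomial, the regime raised at the end of~\cite{wat}. Finally, it would be
interesting to know whether a similar splitting determines the error of
decoupling for fully quantum sources.

\end{document}
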